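# LOWER BOUNDS FOR RESOLVENT ALGORITHMS WITH FREELY CHOSEN KERNELS FOR SYSTEMS OF (H, η)-MONOTONE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study algorithms that access the multi-valued operators of a system of variational inclusions only through resolvents $(H+\rho M)^{-1}$. The operators need not be everywhere defined. In round $n$ the algorithm may design any continuous kernel $H$ whose normalized strong $\eta$-monotonicity constant is at least a prescribed number $t_n\ge1$. For $\eta(u,v)=u-v$ in an infinite-dimensional Hilbert space, contraction constant $q\in(0,1)$ and initial error at most $R$, the least worst-case error after $n$ rounds is exactly
$$R\prod_{j=1}^n\frac{t_j-1+q}{t_j+1-q},$$
even with randomization and prescribed finite numbers of parallel calls. In this setting convergence can be guaranteed if and only if $\sum 1/t_n=\infty$. For every $\sigma>1$ we also construct, on a nonseparable Hilbert space, one map $\eta$ with $\|\eta(u,v)\|\le\sigma\|u-v\|$ for which deterministic sequential algorithms with Lipschitz kernels need $\sum t_n^{-p}=\infty$, where $p=\pi/(2\arcsin(1/\sigma))>1$.

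**AMS Subject Classification:** 47J22, 47H05, 49J40, 90C60

**Key Words:** system of variational inclusions, $(H,\eta)$-monotone operator, variable kernel, oracle lower bound, Borsuk–Ulam theorem

## 1. Introduction

In 2011, Shen and Pang [1] continued the work of Huang [2] and of Fang, Huang and Thompson [3] with a perturbed Ishikawa algorithm for a system of two variational inclusions. Their perturbation is unusual. The operator $M$ is left alone, while the kernel $H$ of the resolvent $(H+\rho M)^{-1}$ changes at each step, with strong $\eta$-monotonicity constants that tend to infinity. Convergence is deduced from a hypothesis on these resolvents that involves the unknown solution. We ask how well any algorithm can do with such resolvents when it has to find the kernels itself.

For $\eta(u,v)=u-v$, continuous kernels and infinite dimension, we determine the best worst-case error exactly. A Peaceman–Rachford iteration attains it, and nothing is gained from adaptive nonlinear kernels, randomization or prescribed numbers of parallel calls. Against deterministic sequential algorithms with $n$ rounds, affine operators in dimension $2n+1$ already give the same bound. The resulting convergence criterion, $\sum1/t_n=\infty$, does not extend to all $\eta$. We show this for deterministic sequential algorithms with Lipschitz kernels, using a discontinuous $\eta$ on a nonseparable space that satisfies the assumptions of [1] and is fully known to the algorithm. The non-convergence results use operators that are not everywhere defined. They limit how fast the constants in [1] can grow if the convergence hypothesis is to be met in practice.

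The closest earlier result is that of Park and Ryu [4], who found the exact deterministic complexity of reducing the residual of a strongly monotone inclusion with one fixed resolvent. Their resisting oracle goes back to Nemirovsky, see [5]. Jia, Shehu and Yao [6] give an exact minimax bound for adaptive acceleration of the proximal point method. Jiang and Yoon [7] give upper bounds for varying scalar steps and lower bounds for derivative oracles. Randomized lower bounds, up to constants, appear in [8] for ordinary proximal oracles and in [9] for operator evaluations. Iterations with varying nonlinear kernels are studied by Bùi and Combettes [10], but none of the lower bounds above lets the algorithm design the kernel. The usual span and rotation arguments do not apply directly, because a general kernel neither preserves the span of earlier answers nor commutes with rotations.

## 2. Preliminaries

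Throughout, $\mathcal H$ is a real Hilbert space, $P_X$ is the orthogonal projection onto a closed subspace $X$, and $\eta_0(u,v)=u-v$. Multi-valued operators may have empty values, as normal cones and unbounded linear operators do. In [1] the values are declared nonempty; Remark 5.1 explains where this matters.

**Definition 2.1.** Let $\eta:\mathcal H\times\mathcal H\to\mathcal H$, let $H:\mathcal H\to\mathcal H$, and let $M$ be a multi-valued operator.

(i) $\eta$ is *$\sigma$-Lipschitz* if $\|\eta(u,v)\|\le\sigma\|u-v\|$ for all $u,v$.

(ii) $H$ is *$\gamma$-strongly $\eta$-monotone*, where $\gamma>0$, if $\langle Hu-Hv,\eta(u,v)\rangle\ge\gamma\|u-v\|^2$ for all $u,v$.

(iii) $M$ is *$(H,\eta)$-monotone* if $\langle m-m',\eta(u,u')\rangle\ge0$ whenever $m\in M(u)$ and $m'\in M(u')$, and $H+\lambda M$ is onto for every $\lambda>0$.

We call $H$ the *kernel* of the resolvent $R^{H,\eta}_{M,\rho}=(H+\rho M)^{-1}$.

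**Lemma 2.1.** *Let $\eta$ be $\sigma$-Lipschitz, let $H_1$ be Lipschitz and strongly $\eta$-monotone, and let $M$ be $(H_1,\eta)$-monotone. If $H$ is $\gamma$-strongly $\eta$-monotone, then $R^{H,\eta}_{M,\rho}$ is single-valued and $(\sigma/\gamma)$-Lipschitz on its domain. This domain is $\mathcal H$ if $H$ is Lipschitz, or if $\eta=\eta_0$ and $H$ is continuous.*

*Proof.* If $x\in Hu+\rho M(u)$ and $x'\in Hu'+\rho M(u')$, then $\gamma\|u-u'\|^2\le\langle x-x',\eta(u,u')\rangle$. This gives the first assertion, as in [3].

Let $H$ be Lipschitz and put $K_s=(1-s)H_1+sH$ for $0\le s\le1$. The inverses of $K_s+\rho M$ have a common Lipschitz constant. If $K_s+\rho M$ is onto, then
$$u\mapsto (K_s+\rho M)^{-1}\big(x-(s'-s)(Hu-H_1u)\big)$$
is a contraction whenever $|s'-s|$ is below a fixed positive number. Surjectivity therefore passes from $s=0$ to $s=1$.

For $\eta=\eta_0$, the case $H=I$ and Minty's theorem show that $M$ is maximal monotone. The sum of such an operator and a continuous strongly monotone map on $\mathcal H$ is onto [11]. □

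**Lemma 2.2** (Borsuk–Ulam, see [12]). *If $U$ is a bounded open symmetric neighbourhood of $0$ in $\mathbb R^d$ and $m<d$, then every odd continuous map $\partial U\to\mathbb R^m$ has a zero.*

## 3. The System of Inclusions and Methods with Variable Kernels

The problem of [1] is to find $a,b\in\mathcal H$ with
$$0\in F(a,b)+M(f(a)),\qquad 0\in G(a,b)+N(g(b)).\tag{1}$$
The assumptions are the following.

- $\eta$ is $\sigma$-Lipschitz, with $\sigma=1$ when $\eta=\eta_0$. The operator $H_i$ is $\gamma_i$-strongly $\eta$-monotone and $\tau_i$-Lipschitz.
- $M$ is $(H_1,\eta)$-monotone and $N$ is $(H_2,\eta)$-monotone.
- $f,g$ are strongly monotone with constants $\zeta_1,\zeta_2$ and Lipschitz with constants $\xi_1,\xi_2$.
- $F$ is $L_1$-Lipschitz in $a$ and $\theta_1$-Lipschitz in $b$, and $\langle F(a,b)-F(a',b),H_1f(a)-H_1f(a')\rangle\ge r_1\|a-a'\|^2$. The same holds for $G$, with the variables exchanged and with $H_2,g,L_2,\theta_2,r_2$. Here $r_i>0$ and $\theta_i\ge0$.

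For $\rho_1=\rho>0$ and $\rho_2=\lambda>0$ put
$$\delta_i=\sqrt{1-2\zeta_i+\xi_i^2},\qquad \chi_i=\sqrt{\tau_i^2\xi_i^2-2\rho_ir_i+\rho_i^2L_i^2}.$$
We fix $q\in(0,1)$ and require
$$\delta_1+\sigma\Big(\frac{\chi_1}{\gamma_1}+\frac{\lambda\theta_2}{\gamma_2}\Big)\le q,\qquad \delta_2+\sigma\Big(\frac{\chi_2}{\gamma_2}+\frac{\rho\theta_1}{\gamma_1}\Big)\le q.\tag{2}$$
Thus $q$ bounds the contraction constant in the proof of [1, Theorem 3.1], and (1) has exactly one solution. (The statement of that theorem has $\zeta_i^2$ where its proof has $\zeta_i$. We follow the proof.) Let $\mathcal S(\eta,q,R)$ be the class of these systems whose solution satisfies $\|f(a)\|+\|g(b)\|\le R$.

**Definition 3.1.** Fix a *schedule* of numbers $t_n\ge1$, and integers $k_n\ge1$. A *method* knows all the data except $M$ and $N$, and may compute with them without restriction. In round $n$ it makes at most $k_n$ calls to each of $M$ and $N$, chosen as arbitrary functions of the answers from earlier rounds.

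A call to $M$ consists of a point $x$ and a continuous $t_n\gamma_1$-strongly $\eta$-monotone kernel $H$. The answer is $R^{H,\eta}_{M,\rho}(x)$. Calls to $N$ are defined in the same way with $\gamma_2$ and $\lambda$. If $\eta\ne\eta_0$, the kernels must be Lipschitz, with arbitrary constants.

After round $n$ the method outputs $(x_n,y_n)$, with error
$$\operatorname{err}_n=\|x_n-f(a)\|+\|y_n-g(b)\|.$$
The method is *sequential* if all $k_n=1$. A *randomized* method also uses an independent random seed, and its run is assumed measurable.

All our lower bounds use the data
$$\begin{gathered}H_1=H_2=f=g=I,\qquad\rho=\lambda=1,\qquad N=0,\\ F(a,b)=\mu a-c,\qquad G(a,b)=\mu b,\qquad \mu=1-q/\sigma,\end{gathered}\tag{3}$$
where $c$ is a known vector. If $I$ is $1$-strongly $\eta$-monotone and $M$ is $(I,\eta)$-monotone, then (2) holds with $\delta_i=\theta_i=0$ and $\chi_i=1-\mu$. The solution has $b=0$ and $c\in\mu a+M(a)$. Calls to $N$ reveal nothing. After replacing $H$ by $H-x$, we may assume that a call to $M$ returns the unique $u$ with $-Hu\in M(u)$.

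In Sections 4 and 5 we take $\eta=\eta_0$, so that $\mu=1-q$, and write
$$\kappa_n=\frac{t_n-\mu}{t_n+\mu},\qquad Q_n=\kappa_1\cdots\kappa_n,\qquad Q_0=1.$$
Every $\kappa_n$ is positive, and $Q_n\to0$ if and only if $\sum1/t_n=\infty$.

## 4. A Peaceman–Rachford Type Algorithm and Its Convergence Rate

The upper bound comes from the classical splitting iteration of [13]. Give $\mathcal H\times\mathcal H$ the norm $\|(x,y)\|_*=\|x\|+\|y\|$, and define $C=(C_1,C_2)$ by
$$C_1(x,y)=\frac{H_1x-\rho F(f^{-1}x,g^{-1}y)}{\gamma_1},\qquad C_2(x,y)=\frac{H_2y-\lambda G(f^{-1}x,g^{-1}y)}{\gamma_2}.$$
Let $A$ act on the two components by $(H_1+\rho M)/\gamma_1-I$ and $(H_2+\lambda N)/\gamma_2-I$. Both are maximal monotone by Minty's theorem. System (1) says that $w^*=(f(a),g(b))$ satisfies $Cw^*\in w^*+Aw^*$.

**Algorithm 4.1.** Put $w_0=0$. For $n\ge1$ compute
$$z_n=(t_n-1)w_{n-1}+Cw_{n-1},\qquad v_n=(t_nI+A)^{-1}z_n,$$
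and output the solution $w_n=(x_n,y_n)$ of
$$(t_n+1)w_n-Cw_n=2t_nv_n-z_n.\tag{4}$$

Computing $v_n$ takes one call to each operator, at the points $\gamma_iC_iw_{n-1}$ and with the admissible kernels
$$H_1^{(n)}u=H_1u+(t_n-1)\gamma_1(u-x_{n-1}),\qquad H_2^{(n)}u=H_2u+(t_n-1)\gamma_2(u-y_{n-1}).\tag{5}$$
Equation (4) involves only known data.

**Theorem 4.1.** *On every system in $\mathcal S(\eta_0,q,R)$, Algorithm 4.1 is well defined and $\operatorname{err}_n\le RQ_n$.*

*Proof.* Let $\Delta$ denote the difference between the values at two points $(x,y)=(f(a),g(b))$. Expanding squares, as in [1], gives $\|\Delta a-\Delta x\|\le\delta_1\|\Delta a\|$ and $\gamma_1\|\Delta C_1\|\le\chi_1\|\Delta a\|+\rho\theta_1\|\Delta b\|$, and likewise for the second component. By (2) and $q-\delta_i\le q(1-\delta_i)$,
$$\|\Delta C\|_*\le(q-\delta_1)\|\Delta a\|+(q-\delta_2)\|\Delta b\|\le q(\|\Delta x\|+\|\Delta y\|).$$
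Hence (4) has a unique solution. The map $2t_n(t_nI+A)^{-1}-I$ is nonexpansive in each component, and it sends $(t_n-1)w^*+Cw^*$ to $(t_n+1)w^*-Cw^*$. Therefore
$$(t_n+1-q)\|w_n-w^*\|_*\le(t_n-1+q)\|w_{n-1}-w^*\|_*,$$
and the assertion follows by induction. □

## 5. Matching Lower Bounds for Arbitrary Kernels

In this section we use (3) with $c=0$.

**Theorem 5.1.** *Let $2n+1\le\dim\mathcal H<\infty$. For every deterministic sequential method there is a system in $\mathcal S(\eta_0,q,R)$, in which the graph of $M$ is an affine subspace, such that $\operatorname{err}_n\ge RQ_n$.*

*Proof.* Fix $e$ with $\|e\|=2R$. For an orthogonal operator $V$, let $M_V$ have the graph
$$\{(u,m):\ u-m/\mu=V(u+m/\mu+e)\}.$$
Any two points of this graph satisfy $\langle\Delta u,\Delta m\rangle=0$, and $\mu I+M_V$ is onto. So $M_V$ is maximal monotone. The solution is $a=Ve/2$, of norm $R$.

Consider a call with kernel $H$ in round $k\le n$. The map $u\mapsto w=u+Hu/\mu$ is a homeomorphism of $\mathcal H$. Put $\Phi(w)=u-Hu/\mu+e$. The answer to the call is determined by the equation $w=V\Phi(w)$. For distinct points we have $\|\Delta H\|\ge t_k\|\Delta u\|$ and $\langle\Delta H,\Delta u\rangle>0$, so
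$$\kappa_k\|w-w'\|\le\|\Phi(w)-\Phi(w')\|<\|w-w'\|\qquad(w\ne w').\tag{6}$$
Strong monotonicity also gives
$$\Psi(w):=\|w\|^2-\|\Phi(w)\|^2=\langle2u+e,\,2Hu/\mu-e\rangle\to\infty\quad\text{as }\|w\|\to\infty.\tag{7}$$

We construct $V$ during the run. Before round $k$, suppose that it is defined as a linear isometry on a subspace $X$ with $\dim X\le k-1$, and put $Y=VX$. Initially $X=\{0\}$. We shall answer the call while keeping at least the fraction $\kappa_k$ of $\operatorname{dist}(e,X)$.

For $z\in Y^\perp$ define $T_z:Y\to Y$ by
$$T_zh=\tfrac12VP_X\big(\Phi(h+z)+\Phi(h-z)\big).$$
Then
$$\|T_zh\|^2\le\|h\|^2+\|z\|^2-\tfrac12\big(\Psi(h+z)+\Psi(h-z)\big).$$
By (7), $\|T_zh\|<\|h\|$ for large $\|h\|$, locally uniformly in $z$. Brouwer's theorem gives a fixed point $h(z)$, which is unique by (6). Uniqueness and local boundedness show that $h(z)$ is even and continuous. Put
$$w_\pm=h(z)\pm z,\qquad v_\pm=\Phi(w_\pm),\qquad\psi(z)=\Psi(w_+)+\Psi(w_-).$$
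The function $\psi$ is even, continuous and tends to infinity. At $z=0$ we have $w_+=VP_Xv_+$, so $\psi(0)\le0$. If $\psi(0)=0$, then $v_+\in X$ and $w_+=Vv_+$, and the call is answered without enlarging $X$.

Otherwise $U=\{\psi<0\}$ is a bounded open symmetric neighbourhood of $0$ in $Y^\perp$. Let $E=X+\mathbb Re$. The odd continuous map
$$z\mapsto\big(P_E(v_+-v_-),\ \|v_+\|-\|v_-\|\big)$$
takes values in a space of dimension at most $n+1$, whereas $\dim Y^\perp\ge n+2$. By Lemma 2.2 it vanishes at some $z\in\partial U$.

At this point $\psi(z)=0$, $\|w_+\|=\|w_-\|$ and $\|v_+\|=\|v_-\|$. Hence $\|v_+\|=\|w_+\|$. Also $h(z)=VP_Xv_+$, so $\|v_+-P_Xv_+\|=\|z\|>0$. Extend $V$ isometrically by sending $v_+-P_Xv_+$ to $z$. Then $V\Phi(w_+)=w_+$, which answers the call.

The vectors $v_\pm-P_Ev_\pm$ have equal norms and difference $v_+-v_-$. By (6), $\|v_+-P_Ev_+\|\ge\kappa_k\|z\|$. Thus the sine of the angle between $v_+-P_Xv_+$ and $e-P_Xe$ is at least $\kappa_k$, and
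$$\operatorname{dist}(e,X+\mathbb Rv_+)\ge\kappa_k\operatorname{dist}(e,X).$$

After $n$ rounds, $\operatorname{dist}(e,X)\ge2RQ_n$. Take two orthogonal extensions of $V$ that are opposite on $X^\perp$. They give the same answers, and their solutions are at distance $\operatorname{dist}(e,X)$. The output is at distance at least $RQ_n$ from one of them. □

For randomized and parallel methods we need a distribution of operators that is fixed in advance. As in [8, 9], we hide a chain of random directions behind thresholds. The linear part of our chain has the form of Livšic's triangular model [14]. The additional feature is a one-sided gate at the $n$th link. The solution passes this gate, while the answer to any $t_n$-strongly monotone kernel is stopped there with high probability.

By scaling, assume $R^2=1/(2\mu)$. Fix $\varepsilon\in(0,1/2)$. Write $\mathcal H$ as an orthogonal sum of subspaces $\mathcal H_j$ of finite dimensions $d_j$, $j\ge1$, and an infinite-dimensional subspace $\mathcal H_\infty$. Let $u_j$ denote the component of $u$ in $\mathcal H_j$. For $1\le j\le\infty$, fix $d_j<\infty$ orthonormal vectors in $\mathcal H_j$, and draw $o_j$ uniformly from these vectors and their negatives, independently. The numbers $d_j$ will be chosen last. For a fixed $v$, Markov's inequality gives
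$$\mathbb P\big(|\langle v,o_j\rangle|>r\|v\|\big)\le1/(r^2d_j).\tag{8}$$

For numbers $\varepsilon_j\in(0,1)$ put $c_j=\sqrt{2t_j/(1+\varepsilon_j)}$ and
$$\Gamma_j(v,s)=(1-\varepsilon_j)\big(c_j\langle v,o_j\rangle-s\big)-\varepsilon_j\big(2+c_j\|v\|\big).$$
Define nonrandom numbers by
$$\ell_0=1,\qquad\alpha_j=\frac{c_j\ell_{j-1}}{t_j+\mu},\qquad\ell_j=\Gamma_j(\alpha_jo_j,\ell_{j-1}).$$
If all $\varepsilon_j$ were zero, we would get $\ell_j=Q_j$ and $\alpha_j=\bar\alpha_j:=R\,(Q_{j-1}^2-Q_j^2)^{1/2}$. By continuity, we can choose the $\varepsilon_j>0$ successively so small that
$$(1-\varepsilon)Q_j<\ell_j\le\kappa_j\ell_{j-1},\qquad(1-\varepsilon)\bar\alpha_j<\alpha_j\le\bar\alpha_j.$$
With $\alpha_\infty=R\lim_j\ell_j$ we obtain
$$(1-\varepsilon)^2R^2Q_n^2\le\sum_{n<j\le\infty}\alpha_j^2\le R^2Q_n^2\qquad(n\ge0).\tag{9}$$

Put $s_0(u)=1$. Let $s_j(u)$ be the point of $[0,\ell_j]$ nearest to $\Gamma_j(u_j,s_{j-1}(u))$, and let $s_\infty(u)=\limsup_js_j(u)$. Define $M(u)$ by its components
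$$m_j=t_ju_j-c_js_{j-1}(u)\,o_j,\qquad m_\infty=\mu u_\infty-\sqrt{2\mu}\,s_\infty(u)\,o_\infty,\tag{10}$$
on the set of those $u$ for which $\sum\|m_j\|^2<\infty$. Define $M^{[n]}$ in the same way, but with $s_j=0$ for $j\ge n$. This operator depends only on $o_1,\dots,o_n$.

**Lemma 5.1.** *The operators $M$ and $M^{[n]}$ are maximal monotone. The zero of $\mu I+M$ is $a=\sum_{1\le j\le\infty}\alpha_jo_j$, and $\|a\|\le R$.*

*Proof.* For two points of the domain put $\beta_j=\Delta s_j$ and $h_j=c_j\langle\Delta u_j,o_j\rangle$. For either operator,
$$|\beta_j|\le(1-\varepsilon_j)|h_j-\beta_{j-1}|+\varepsilon_jc_j\|\Delta u_j\|.$$
By convexity, $\beta_j^2\le(h_j-\beta_{j-1})^2+\varepsilon_jc_j^2\|\Delta u_j\|^2$. It follows that
$$2\langle\Delta m_j,\Delta u_j\rangle=(1+\varepsilon_j)c_j^2\|\Delta u_j\|^2-2h_j\beta_{j-1}\ge\beta_j^2-\beta_{j-1}^2.$$
Since $\beta_0=0$, the sum over finite $j$ is at least $\limsup_j\beta_j^2\ge\beta_\infty^2$. Completing the square gives $2\langle\Delta m_\infty,\Delta u_\infty\rangle\ge-\beta_\infty^2$. This proves monotonicity.

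The equation $\mu u+M(u)=x$ is solved successively by $u_j=(x_j+c_js_{j-1}o_j)/(t_j+\mu)$, and then for $u_\infty$. The result lies in $\mathcal H$, because $\|u_j\|\le\|x_j\|+\alpha_j$ for finite $j$. The same holds for $M^{[n]}$, so Minty's theorem gives maximality. For $M$ and $x=0$ the recursion gives $s_j=\ell_j$ and $u_j=\alpha_jo_j$. The norm bound is (9). □

**Lemma 5.2.** *There is a number $K_n$, depending only on $c_1,\dots,c_n$ and $\varepsilon_n$, with the following property. Fix $o_1,\dots,o_{n-1}$ and a continuous $t_n$-strongly monotone kernel $H$, and let $u$ be the zero of $H+M^{[n]}$. Then, with respect to $o_n$,*
$$\mathbb P\big(\Gamma_n(u_n,s_{n-1}(u))>0\big)\le K_n/(\varepsilon_n^2d_n).$$

*Proof.* Let $D$ be the maximal monotone linear operator that multiplies by $t_j$ on $\mathcal H_j$ and by $\mu$ on $\mathcal H_\infty$. The map $J=(H+D)^{-1}$ is nonexpansive and does not depend on $o_n$. By (10),
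$$u=J(z+c_ns\,o_n),$$
where $s=s_{n-1}(u)\in[0,1]$ and $z$ lies in the box $Z=\{\sum_{j<n}\lambda_jc_jo_j:0\le\lambda_j\le1\}$.

Put $u'=Jz$ and $v=c_nu'_n$. Both $H$ and $D$ contribute at least $t_n\|u_n-u'_n\|^2$ to the monotonicity inequality for $u$ and $u'$. Hence
$$c_ns\langle o_n,u_n-u_n'\rangle\ge2t_n\|u_n-u_n'\|^2\ge c_n^2\|u_n-u_n'\|^2.$$
So $\|c_nu_n-v\|\le s\le1$, and consequently
$$\Gamma_n(u_n,s)\le|\langle v,o_n\rangle|-\varepsilon_n(1+\|v\|).\tag{11}$$

Choose an $\varepsilon_n/(2c_n)$-net of $Z$, and let $K_n$ be its cardinality. For a net point $z'$, the vector $v'=c_n(Jz')_n$ does not depend on $o_n$. By (8), outside an event of probability at most $K_n/(\varepsilon_n^2d_n)$, all these vectors satisfy $|\langle v',o_n\rangle|\le\varepsilon_n\|v'\|$. One of them is within $\varepsilon_n/2$ of $v$, so the right side of (11) is then nonpositive. □

**Theorem 5.2.** *Let $\dim\mathcal H=\infty$, and fix $(t_n)$, $(k_n)$ and $\varepsilon\in(0,1/2)$. There is one probability distribution on $\mathcal S(\eta_0,q,R)$ such that the following hold for every method, deterministic or randomized.*

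*(i) For each $n$, we have $\operatorname{err}_n\ge(1-2\varepsilon)RQ_n$ with probability at least $1-\varepsilon$.*

*(ii) If $\sum1/t_n<\infty$, then with probability at least $1-\varepsilon$ the outputs $x_n$ do not converge to $f(a)$, even weakly.*

*Proof.* Use (10), with $d_j\ge2/\varepsilon^2$ for $1\le j\le\infty$ and
$$\sum_{j=1}^\infty\frac{k_jK_j+k_1+\dots+k_{j-1}}{\varepsilon_j^2d_j}\le\frac\varepsilon2.\tag{12}$$
By conditioning on the seed, we may assume that the method is deterministic.

Consider the simulated run in which round $n$ is answered with $M^{[n]}$. Its calls in round $n$ depend only on $o_1,\dots,o_{n-1}$. Its answers and output in that round depend only on $o_1,\dots,o_n$.

By Lemma 5.2, (8) and (12), outside an event of probability at most $\varepsilon/2$, every answer $u$ in every round $n$ satisfies
$$\Gamma_n(u_n,s_{n-1}(u))\le0,\qquad|\langle u_j,o_j\rangle|\le\varepsilon_j\|u_j\|\quad(n<j<\infty).$$
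These inequalities give $s_j(u)=0$ for all $j\ge n$ in the definition of $M$. Thus $M(u)=M^{[n]}(u)$, and $u$ is also the true answer. By induction, the true and simulated runs coincide outside this event.

Let $x'$ and $a'$ be the projections of the $n$th simulated output and of $a$ onto the sum of the spaces $\mathcal H_j$, $n<j\le\infty$. The norm of $a'$ is not random. Conditionally on $o_1,\dots,o_n$, independence and symmetry give
$$\mathbb E\langle x',a'\rangle^2\le\sum_{n<j\le\infty}\frac{\alpha_j^2\|x'_j\|^2}{d_j}\le\frac{\varepsilon^2}2\|x'\|^2\|a'\|^2.$$
With probability at least $1-\varepsilon/2$ we therefore have $\langle x',a'\rangle^2\le\varepsilon\|x'\|^2\|a'\|^2$. Then (9) yields
$$\|x'-a'\|\ge\sqrt{1-\varepsilon}\,\|a'\|\ge(1-2\varepsilon)RQ_n,$$
which proves (i).

If $\sum1/t_n<\infty$, then $\alpha_\infty>0$. The simulated run does not depend on $o_\infty$. Given all other $o_j$, its outputs can converge weakly to $a$ for at most one of the $2d_\infty$ values of $o_\infty$. Since $\varepsilon/2+1/(2d_\infty)\le\varepsilon$, this proves (ii). □

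Combining Theorems 4.1 and 5.2 and letting $\varepsilon\to0$, we obtain the exact value.

**Corollary 5.1.** *Let $\dim\mathcal H=\infty$. For every schedule and all prescribed $k_n$,*
$$\inf_{\text{methods}}\ \sup_{\mathcal S(\eta_0,q,R)}\mathbb E\operatorname{err}_n=R\prod_{j=1}^n\frac{t_j-1+q}{t_j+1-q}.$$
*Some method converges almost surely on every system of this class if and only if $\sum1/t_n=\infty$.*

**Remark 5.1.** For a bounded schedule, $\ell_j$ decays geometrically and the operator (10) is defined everywhere. For a given $n$ we may replace $t_j$ by $t_n$ for $j>n$. The formula in Corollary 5.1 therefore also holds if all values of $M$ and $N$ must be nonempty. We do not claim this for Theorem 5.1, for the non-convergence statements, or for Theorem 6.1.

## 6. A Larger Exponent for a Known Nonlinear η

The criterion $\sum1/t_n=\infty$ can fail for every $\sigma>1$, although the method knows $\eta$ and may adapt its kernels to it. The last step of the proof is a Blaschke product estimate of the kind that is classical in rational approximation with prescribed poles [15].

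**Theorem 6.1.** *Let $\sigma>1$, $\mu=1-q/\sigma$ and $p=\pi/(2\arcsin(1/\sigma))$. There are a nonseparable Hilbert space and a $\sigma$-Lipschitz map $\eta$ on it, with*
$$\eta(u,v)=-\eta(v,u),\qquad\langle\eta(u,v),u-v\rangle=\|u-v\|^2,$$
*for which the following holds. For every schedule and every deterministic sequential method with Lipschitz kernels, there is a system in $\mathcal S(\eta,q,R)$, in which the graph of $M$ is a linear subspace, such that*
$$\operatorname{err}_n\ge\frac R{2\sigma}\prod_{j=1}^n\frac{t_j^p-\mu^p}{t_j^p+\mu^p}\qquad\text{for all }n.\tag{13}$$
*If $\sum t_n^{-p}<\infty$, then $x_n$ does not converge to $f(a)$ on this system.*

*Proof.* **Step 1: a model operator.** Put $\vartheta=\arcsin(1/\sigma)$. Let $\mathcal L$ be the space of square-integrable complex functions on the ray $\{z=re^{i\vartheta}:r>0\}$, with the real inner product $\operatorname{Re}\int v\bar w\,dr$. Let $S$ be multiplication by $-z$ on its natural domain, and let $B$ be multiplication by the constant $-i\sigma e^{i\vartheta}$. Then
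$$\langle Bv,v\rangle=\|v\|^2,\qquad\|Bv\|=\sigma\|v\|,\qquad\langle Sv,Bv\rangle=0.\tag{14}$$
For $\nu>0$, the operator $\nu I+S$ maps $\operatorname{dom}S$ onto $\mathcal L$ and has an inverse of norm at most $\sigma/\nu$.

Put $\varphi(z)=1/(z+\mu)$. Given $\nu_1,\dots,\nu_n\ge1$, let
$$E_n=\Big\{\frac{P(z)\varphi(z)}{(\nu_1-z)\cdots(\nu_n-z)}:\ P\text{ a real polynomial},\ \deg P\le n\Big\}.$$
The subspace $D_n=E_n\cap\operatorname{dom}S$ corresponds to $\deg P<n$. Hence $\dim D_n=n$ and
$$E_{n-1}\subset E_n,\qquad SD_n\subset E_n,\qquad(\nu_nI+S)D_n=E_{n-1}.\tag{15}$$
Let $e_0,e_1,\dots$ be obtained by the Gram–Schmidt process from the functions $\varphi/\prod_{j\le n}(\nu_j-z)$. Then $e_n$ spans $E_n\ominus E_{n-1}$ and depends continuously on $\nu_n$.

**Step 2: the space and the map $\eta$.** A *branch* is a sequence $\beta=(i_1,\nu_1,i_2,\nu_2,\dots)$ with $i_j\in[0,1]$ and $\nu_j\ge1$. Its $n$th *node* is the initial segment ending with $i_n$. Let $\mathcal H$ be the orthogonal sum of a line with unit vector $o_0$, a plane $\mathbb R^2$ for each node, and a copy of $\mathcal L$ for each branch.

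Define a linear isometry $W_\beta:\mathcal L\to\mathcal H$ as follows. It sends $e_0$ to $o_0$, and $e_n$ to $(1,\nu_n)/\sqrt{1+\nu_n^2}$ in the plane of the $n$th node of $\beta$. It maps the orthogonal complement of all the $e_n$ identically into the copy of $\mathcal L$ indexed by $\beta$. Put
$$M_\beta(W_\beta v)=W_\beta Sv+(W_\beta\mathcal L)^\perp\qquad(v\in\operatorname{dom}S),$$
with empty values elsewhere. The graph of $M_\beta$ is linear, and $I+\lambda M_\beta$ is onto for all $\lambda>0$.

If $x=W_\beta v$ with $v\in\operatorname{dom}S$, put $\omega(x)=W_\beta P_vBv$. Here $P_v$ is the projection onto the smallest $E_n$ that contains $v$, or the identity if there is none. For all other $x$ put $\omega(x)=x$.

This definition does not depend on the representation of $x\neq0$. If $v$ lies in no $E_n$, then $x$ has a nonzero component in the copy indexed by $\beta$ or in infinitely many of its planes, so $x$ determines $\beta$. If $v\in E_n\setminus E_{n-1}$, then the last nonzero planar component of $x$ determines the $n$th node, and its slope determines $\nu_n$. These data determine $E_n$ and $W_\beta|_{E_n}$.

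Let $\eta(u,v)=\omega(u-v)$. The map $\omega$ is odd, and (14) and (15) give
$$\langle\omega(x),x\rangle=\|x\|^2,\qquad\|\omega(x)\|\le\sigma\|x\|,\qquad\langle m,\omega(x)\rangle=0\quad(m\in M_\beta(x)).$$
So $\eta$ has the stated properties, and every $M_\beta$ is $(I,\eta)$-monotone.

A vector with nonzero components in the planes of two different first nodes lies in no $W_\beta\mathcal L$. Such vectors are dense, and $\omega(x)=x$ for them. Therefore a continuous $t$-strongly $\eta$-monotone kernel is also $t$-strongly monotone in the ordinary sense.

Put $v^*=\varphi/(\mu-z)$, and use (3) with $c=R\|\varphi\|o_0/\|v^*\|$. For $M=M_\beta$ the solution is $a=RW_\beta v^*/\|v^*\|$, of norm $R$.

**Step 3: choosing the branch.** Suppose that the branch is fixed up to $\nu_{n-1}$, so that $W=W_\beta$ is known on $E_{n-1}$. Let the $n$th call have kernel $H$, with Lipschitz constant $\Lambda\ge t_n$.

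For $i\in[0,1]$, consider the node obtained by appending $i$. Let $\mathcal H(i)$ be the sum of its plane and the summands of all nodes and branches that extend it. These uncountably many subspaces are mutually orthogonal, so a separable set is orthogonal to all but countably many of them. Choose $i_n$ so that $\mathcal H(i_n)$ is orthogonal to $H(WE_{n-1})$, to all earlier outputs $x_j$, and to the value of each earlier kernel at its answer.

For a trial value $\nu_n=\nu\in[t_n,\Lambda]$, the isometry $W:E_n\to\mathcal H$ is now determined. Define
$$T:D_n\to E_n,\qquad Tv=Sv+W^*H(Wv).$$
Strong $\eta$-monotonicity of $H$ and (14) give
$$\langle Tv-Tv',B(v-v')\rangle\ge t_n\|v-v'\|^2$$
when $v-v'\notin E_{n-1}$. By continuity this holds for all $v,v'\in D_n$, since $D_n\cap E_{n-1}=D_{n-1}$ is a proper subspace. Hence there is a unique $v=v(\nu)\in D_n$ with
$$\langle Tv,Bh\rangle=0\qquad\text{for all }h\in D_n.\tag{16}$$
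It satisfies $\|v\|\le\sigma\|H(0)\|/t_n$. Written in the coefficients of $P$, the equations (16) depend continuously on $\nu$. Boundedness and uniqueness imply that $v(\nu)$ is continuous.

Write $Wv=u'+s\,o$, where $u'\in WE_{n-1}$ and $o=We_n$. By (15), $\langle Sv,e_n\rangle=-\nu s$. By the choice of $i_n$, $\langle Hu',o\rangle=0$. Thus
$$\langle Tv,e_n\rangle=\langle H(u'+s\,o)-Hu',o\rangle-\nu s,\tag{17}$$
and so
$$(t_n-\nu)s^2\le s\langle Tv,e_n\rangle\le(\Lambda-\nu)s^2.$$
The middle term is continuous in $\nu$, and it must vanish somewhere in $[t_n,\Lambda]$. Choose such a value as $\nu_n$. Then $\langle Tv,e_n\rangle=0$, where for $s=0$ we use (17).

It follows that $Tv\in E_{n-1}$, so $Tv=(\nu_nI+S)h$ for some $h\in D_n$. By (14) and (16), $\nu_n\|h\|^2=0$. Therefore $Tv=0$, and we answer the call with $u=Wv$.

Continuing in this way defines a branch $\beta$. The space $W_\beta(E_n^\perp)$ lies in the subspace $\mathcal H(i_{n+1})$ selected in round $n+1$, so it is orthogonal to $Hu$ and to $x_n$. The first fact and $Tv=0$ give $-Hu\in M_\beta(u)$. Hence all the answers are correct for $M_\beta$. The second fact gives
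$$\|x_n-a\|\ge R\operatorname{dist}(v^*,E_n)/\|v^*\|.\tag{18}$$

**Step 4: the distance.** The map $z\mapsto z^p$ takes the sector $\Omega=\{|\arg z|<\vartheta\}$ onto the right half-plane. So
$$\Theta(z)=\prod_{j=1}^n\frac{\nu_j^p-z^p}{\nu_j^p+z^p}$$
is holomorphic in $\Omega$ and bounded by $1$. Let $h\in E_n$. The function $(v^*-h)\Theta\varphi$ is continuous up to $\partial\Omega$ and is $O(|z|^{-2})$ at infinity. Its only pole in $\Omega$ is $\mu$, with residue $-\Theta(\mu)/(4\mu^2)$. Its modulus is the same on both boundary rays. The residue theorem and the Cauchy–Schwarz inequality give
$$\frac{2\pi\Theta(\mu)}{4\mu^2}\le2\|v^*-h\|\,\|\varphi\|.$$
Moreover, $\|\varphi\|^2\le\int_0^\infty(r^2+\mu^2)^{-1}dr=\pi/(2\mu)$ and $\|v^*\|\le\sigma\|\varphi\|/\mu$. Hence
$$\frac{\|v^*-h\|}{\|v^*\|}\ge\frac{\pi\Theta(\mu)}{4\mu\sigma\|\varphi\|^2}\ge\frac{\Theta(\mu)}{2\sigma}.$$
Since $\nu_j\ge t_j$, this and (18) bound $\|x_n-a\|$ below by the right side of (13). The product has a positive limit when $\sum t_n^{-p}<\infty$. □

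**Remark 6.1.** The map $\eta$ is Lipschitz in the sense of Definition 2.1, but it is not continuous. We do not claim that the exponent $p$ is optimal, and the proof does not cover separable spaces or continuous $\eta$.

## 7. Consequences for the Perturbed Ishikawa Algorithm

Let $t_n\uparrow\infty$. In [1, Theorem 4.1], the kernels $H_i^{(n)}$, here with constants $t_n\gamma_i$, are assumed to satisfy
$$R^{H_1^{(n)},\eta}_{M,\rho}(z^*)\to f(a),\qquad z^*=H_1f(a)-\rho F(a,b),\tag{19}$$
and the analogous condition for $N$. By a *rule* we mean a deterministic procedure that produces admissible kernels one after another, from the known data and at most two values of each earlier resolvent. This is the number of values that the Ishikawa scheme computes.

**Corollary 7.1.** *(i) Let $\eta=\eta_0$ and $\dim\mathcal H=\infty$. A rule that ensures (19) and its analogue on all of $\mathcal S(\eta_0,q,R)$ exists if and only if $\sum1/t_n=\infty$.*

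*(ii) For the space and the map $\eta$ of Theorem 6.1, no rule with Lipschitz kernels ensures (19) on all of $\mathcal S(\eta,q,R)$ if $\sum t_n^{-p}<\infty$.*

*Proof.* Let $\eta=\eta_0$ and $\sum1/t_n=\infty$, and use the kernels (5). The resolvent with kernel $H_1^{(n)}$ sends $z^*+(t_n-1)\gamma_1(f(a)-x_{n-1})$ to $f(a)$. By Lemma 2.1, its value at $z^*$ is within $\|f(a)-x_{n-1}\|$ of $f(a)$. Theorem 4.1 gives (19), and the second component is treated in the same way.

Conversely, Lemma 2.1 gives
$$\big\|R^{H_1^{(n)},\eta}_{M,\rho}(0)-R^{H_1^{(n)},\eta}_{M,\rho}(z^*)\big\|\le\frac{\sigma\|z^*\|}{t_n\gamma_1}\to0.$$
Given a rule that ensures (19), evaluate each of its resolvents once more, at $0$, and output the latest such value. This is a deterministic sequential method for the schedule in which each $t_n$ is repeated three times, and its outputs converge to $f(a)$ on every system. If the relevant series converges, this contradicts Theorem 5.2(ii) or Theorem 6.1. □

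For example, constants that grow like $n$ are compatible with (19) when $\eta=\eta_0$, whereas in infinite dimension constants that grow like $n\log^2n$ are not. For the maps $\eta$ of Theorem 6.1, growth like $n$ is already too fast for every $\sigma>1$, and growth like any fixed positive power of $n$ is too fast once $\sigma$ is large.
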